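# Unique continuation for the coarse problem of two-level Schwarz methods for heterogeneous Helmholtz problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Parolin and Nataf [1] for the two-level Optimized Restricted Additive Schwarz (ORAS) method assumes that the coarse problem is stable, uniformly in the eigenvalue threshold $\tau$. For coarse spaces of this type and without absorption, the available proofs of stability [2–5] require subdomains no larger than about a wavelength. We ask whether the assumption is true for subdomains of arbitrary size. We work at the continuous level in two dimensions, with a Lipschitz leading coefficient and a piecewise affine partition of unity subject to three geometric conditions, which allow cross points. We prove that the assumption holds for all small $\tau$ at every frequency outside a discrete set. It holds at every frequency if the overlaps have suitable corners. This covers checkerboards and, under a combinatorial condition, almost every unstructured mesh. The proof is a unique continuation argument based on corner scattering, and its constants are not explicit. Two one-dimensional examples show that the assumption can fail for other decompositions, and that its constant can grow exponentially with the number of subdomains.

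## 1 Two-level ORAS method and its coarse problem

**Model problem.** Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz polygon and let $\omega>0$. The coefficients $\mu,\nu$ are bounded above and below by positive constants, and $\mu$ is Lipschitz. To the operator $\mathcal Lu:=-\nabla\cdot(\mu\nabla u)-\omega^2\nu u$ with an impedance condition we associate
$$
a(u,v):=\int_\Omega\big(\mu\nabla u\cdot\nabla\bar v-\omega^2\nu u\bar v\big)-\imath\omega\int_{\partial\Omega}u\bar v,
\qquad
\|u\|^2:=\int_\Omega\big(\mu|\nabla u|^2+\omega^2\nu|u|^2\big). \tag{1}
$$

Solutions of $\mathcal Lw=0$ are $C^1$ and satisfy $|\Delta w|\le C(|w|+|\nabla w|)$, so the Hartman–Wintner theorem [8] applies to them. It states that if $w$ is real and not identically zero on a connected open set, then at each point $p$ of this set
$$
w(p+x)=h(x)+o(|x|^m), \tag{2}
$$
where $h\neq0$ is a homogeneous harmonic polynomial of some degree $m\ge0$. In particular, unique continuation holds, and the problem associated with $a$ and its adjoint are well-posed on $H^1(\Omega)$.

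**Coarse space.** The construction of [1] starts from:

- Lipschitz subdomains $\Omega_j\subset\widetilde\Omega_j\subset\Omega$, for $j=1,\dots,J$;
- a Lipschitz partition of unity $\chi_j\ge0$, with $\chi_j=0$ outside $\Omega_j$;
- bounded extension operators $E_j:H^1(\Omega_j)\to H^1(\Omega)$ whose values vanish outside $\widetilde\Omega_j$, and which extend by zero the functions vanishing on $\partial\Omega_j\setminus\partial\Omega$.

We write $a_D$ when the integrals in $a$ are restricted to $D$ and $\partial D\cap\partial\Omega$. The form $b_j$ is $a_{\Omega_j}$ with the impedance term taken on all of $\partial\Omega_j$. Define $R_j:H^1(\widetilde\Omega_j)\to H^1(\Omega_j)$ by
$$
b_j(R_jv,w)=b_j(v,w)-a_{\widetilde\Omega_j}(v,E_jw),\qquad\forall w\in H^1(\Omega_j). \tag{3}
$$
The operator $K_j:=\chi_jR_j$ is compact [1, Prop. 1]. The extended eigenproblem is $K_j^*K_jv=\lambda v$, with the adjoint taken in the energy norms. The coarse space $U_\tau$ is spanned by the functions $K_jv$, over all $j$ and all eigenpairs with $\lambda>\tau$.

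**Stability assumption.** One iteration of the two-level method is an ORAS step followed by a Galerkin correction in $U_\tau$. Its analysis relies on the following hypothesis.

**Assumption 1.** *There exist $\tau_0,\sigma>0$ such that, for all $0<\tau\le\tau_0$ and $u\in H^1(\Omega)$, the problem*
$$
\text{Find }u_\tau\in U_\tau\text{ such that:}\qquad a(u_\tau,v)=a(u,v),\quad\forall v\in U_\tau, \tag{4}
$$
*has a unique solution, and $\|u-u_\tau\|\le\sigma\|u\|$.*

Under this assumption, each iteration multiplies the norm of the error by at most $\sigma\sqrt{k_0k_1\tau}$, where $k_0,k_1$ are overlap constants [1, Th. 1].

It is suggested in [1] that Assumption 1 follows from the Schatz argument when $\tau$ is small. That argument needs $U_\tau$ to approximate adjoint solutions with arbitrary $L^2$ data. However, every element of $U_\tau$ solves the homogeneous equation wherever a single $\chi_j$ is nonzero. The approximation error therefore does not tend to zero with $\tau$.

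In [2–5] this error is made small by taking subdomains of diameter $O(1/\omega)$, unless there is enough absorption. The experiments in [1, 3] use larger subdomains. Large coarse subdomains are allowed in [6], but there the eigenproblems are not restricted to local solutions, and the local solves still have diameter $O(1/\omega)$. Well-posedness of (4) is not automatic, since conforming Galerkin discretizations of the impedance problem can be singular [7].

**Admissible decompositions.** We assume that the $\chi_j$ are continuous and piecewise affine on a conforming triangulation of $\Omega$. This triangulation only describes the partition of unity and need not resolve the wavelength. Set $D_j:=\{x\in\Omega:\chi_j(x)>0\}$. A *core triangle* of subdomain $j$ is a triangle on which $\chi_j=1$. The decomposition is *admissible* if the following conditions hold.

- **(D1)** Each $D_j$ is connected and has a core triangle. Either $\overline{D_j}\subset\Omega$ (*interior* subdomain), or one of its core triangles has an edge on $\partial\Omega$ (*boundary* subdomain).
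- **(D2)** No component of $\Omega\setminus\overline{D_j}$ is contained in the closure of $\widetilde\Omega_j$.
- **(D3)** For each triangle $T$ and each edge $e$ of $T$, at most one $\chi_j$ vanishes on $e$ without vanishing on $T$. Each node $p$ has an adjacent node $p'$ such that $\chi_j(p)=0$ implies $\chi_j(p')=0$ for all $j$.

The basic example is the Boolean partition of unity of restricted additive Schwarz [9]: each node is assigned to one subdomain, and $\chi_j$ is the sum of the hat functions of the nodes assigned to $j$. In this case (D3) only asks that each node be adjacent to another node of the same subdomain.

Throughout Sections 2 and 3 the decomposition is admissible.

## 2 Limit of the coarse spaces

**Local solutions.** For an open set $D\subset\Omega$, let
$$
\mathcal H(D):=\{v\in H^1(\Omega):\ a(v,\varphi)=0\ \text{ for all }\varphi\in H^1(\Omega)\text{ vanishing a.e. outside }D\}.
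$$
For a real Lipschitz function $\zeta$, the product rule gives the standard localization formula
$$
a(\zeta v,\zeta w)=\tfrac12a(\zeta^2v,w)+\tfrac12a(v,\zeta^2w)+\int_\Omega\mu|\nabla\zeta|^2v\bar w. \tag{5}
$$
If $w=v\in\mathcal H(D)$ and $\zeta=0$ outside $D$, its real part is the Caccioppoli identity [3, Lem. 2.7]
$$
\int_\Omega\mu|\nabla(\zeta v)|^2=\int_\Omega\big(\mu|\nabla\zeta|^2+\omega^2\nu\zeta^2\big)|v|^2. \tag{6}
$$
We also use the following fact: for $\phi\in H^1(\Omega)$,
$$
a(v,\phi)=0\quad\forall v\in\mathcal H(D)\qquad\Longrightarrow\qquad\phi=0\text{ a.e. outside }D. \tag{7}
$$
To see this, take for $v$ the solution of the model problem with source $\mathbf 1_{\Omega\setminus D}\,\phi$.

Let $V_j$ be the closure of $\chi_j\mathcal H(D_j)$ in $H^1(\Omega)$, and let $U$ be the closure of $V_1+\dots+V_J$. These spaces do not depend on the operators $E_j$.

**Lemma 1.** *The spaces $U_\tau$ increase as $\tau$ decreases, and their union is a dense subspace of $U$.*

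*Proof.* The right-hand side of (3) is zero when $w$ vanishes on $\partial\Omega_j\setminus\partial\Omega$. If $v\in\mathcal H(\widetilde\Omega_j)$, the last term of (3) is zero for every $w$, so $R_jv=v$ on $\Omega_j$. Hence
$$
\chi_j\mathcal H(\widetilde\Omega_j)\subset\operatorname{ran}K_j\subset\chi_j\mathcal H(\Omega_j)\subset\chi_j\mathcal H(D_j). \tag{8}
$$
By the spectral theorem, the images of the eigenfunctions with $\lambda>0$ span a dense subspace of $\operatorname{ran}K_j$. It remains to show that the first space in (8) is dense in the last. We follow the classical duality proof of Runge's theorem.

Let $F$ be a continuous linear form vanishing on $\chi_j\mathcal H(\widetilde\Omega_j)$. Define $\phi$ by $a(v,\phi)=F(\chi_jv)$ for all $v\in H^1(\Omega)$. By (7), $\phi=0$ outside $\widetilde\Omega_j$. Moreover $\mathcal L\phi=0$ in $\Omega\setminus\overline{D_j}$, so (D2) and unique continuation give $\phi=0$ a.e. outside $D_j$. Thus $F(\chi_jv)=a(v,\phi)=0$ for all $v\in\mathcal H(D_j)$. ∎

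**Stable splitting.** To describe the elements of $U$, we must exclude cancellations between the spaces $V_j$. The difficulty lies at the nodes where several $\chi_j$ vanish together.

**Proposition 2.** *There is a constant $C$ such that $\sum_j\|z_j\|\le C\,\|\sum_jz_j\|$ for all $z_j\in V_j$.*

*Proof.* By density, it suffices to consider $z_j=\chi_jv_j$ with $v_j\in\mathcal H(D_j)$.

*Step 1: convergence away from the nodes.* Let $O$ be open. Suppose that, in $H^1(O\cap\Omega)$, the sequences $\chi_jv_j^n$ tend weakly to zero for $j$ in some index set, and that their sum tends strongly to zero. We claim that each of them tends strongly to zero near every point $x\in O\cap\overline\Omega$ that is not a node.

Near any point where $\chi_j>0$, node or not, Rellich's theorem gives $v_j^n\to0$ in $L^2$, and (6) then gives convergence in $H^1$. Now let $T$ be a closed triangle containing $x$. If $\chi_j(x)=0$ and $\chi_j\not\equiv0$ on $T$, then $x$ lies on an edge of $T$ on which $\chi_j$ vanishes. By (D3) there is at most one such $j$. On $T$, its term is the sum minus the other terms, which proves the claim.

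*Step 2: an inequality around a node.* Place the origin at a node $p$, and let $I:=\{j:\chi_j(p)=0\}$. Set
$$
s:=\sum_{j\in I}\chi_jv_j,\qquad \mathcal E(A):=\sum_{j\in I}\int_{A\cap\Omega}|\nabla(\chi_jv_j)|^2,
$$
and introduce the annuli $A_r:=\{r<|x|<2r\}$ and $A_r^*:=\{r/2<|x|<4r\}$. We claim that there are $r_0$ and $C$, independent of the $v_j$, such that
$$
\mathcal E(A_r)\le\tfrac16\mathcal E(A_r^*)+C\int_{A_r^*\cap\Omega}|\nabla s|^2,\qquad 0<r\le r_0. \tag{9}
$$
Otherwise there are $r_n\to0$ and functions $v_j^n$ for which $\mathcal E(A_{r_n})=1$, $\mathcal E(A_{r_n}^*)\le6$, and the last integral tends to zero.

Near $p$, the domain is a cone and the $\chi_j$, $j\in I$, are homogeneous of degree one. We extend both by homogeneity and set $\hat v_j^n(y):=r_nv_j^n(r_ny)$. Then $(\chi_j\hat v_j^n)(y)=(\chi_jv_j^n)(r_ny)$, and Dirichlet integrals are preserved.

All these products vanish on the ray $pp'$ given by (D3). By Poincaré's inequality they are bounded in $H^1$ on the part of $A_1^*$ inside the cone, and their sum tends to zero there. Along a subsequence they have weak limits $\chi_j\hat v_j$, with $\sum_{j\in I}\chi_j\hat v_j=0$. Since $\mu(r_n\cdot)\to\mu(p)$ uniformly and $r_n\omega\to0$, each $\hat v_j$ is harmonic where $\chi_j>0$.

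We visit the triangles around $p$ in order, starting from the edge $pp'$, and in both directions if $p\in\partial\Omega$. Suppose that we enter $T$ through an edge $e$, and that all the limits vanish on the triangles already visited. If $j\in I$ and $\chi_j\not\equiv0$ on $e$, then $\hat v_j$ is harmonic across $e$ and vanishes on the previous triangle, hence on $T$. There is no such $j$ when $e=pp'$. By (D3), at most one other term is present on $T$, and it vanishes because the sum does.

Thus all the weak limits are zero. Step 1 applies to the rescaled sequences, because they satisfy (6) with uniformly bounded and uniformly elliptic coefficients. It gives $\mathcal E(A_{r_n})\to0$, a contradiction. This proves (9).

Write $B_r$ for the disc of radius $r$ centered at $p$. Decrease $r_0$ so that $\overline{B_{4r_0}}$ meets only triangles containing $p$. Summing (9) over $r=2^{-k}r_0$, $k\ge0$, and absorbing the term $\frac12\mathcal E(B_{2r_0})$, we obtain
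$$
\mathcal E(B_{2r_0})\le\tfrac13\mathcal E(A_{2r_0})+6C\int_{B_{4r_0}\cap\Omega}|\nabla s|^2. \tag{10}
$$

*Step 3: conclusion.* If the proposition is false, there are sequences with $\sum_j\|\chi_jv_j^n\|=1$ and $\sum_j\chi_jv_j^n\to0$. Along a subsequence, $\chi_jv_j^n\rightharpoonup\chi_jv_j$ with $\mathcal Lv_j=0$ in $D_j$. The limit vanishes on a core triangle, hence on $D_j$.

Step 1 gives strong convergence away from the nodes. Near a node, the terms with $j\notin I$ converge strongly to zero, and hence so does $s$. Then (10) gives strong convergence of the remaining terms. So $\|\chi_jv_j^n\|\to0$ for all $j$, a contradiction. ∎

It follows that $U=V_1\oplus\dots\oplus V_J$. Each $u\in U$ can be written uniquely as $\sum_j\chi_ju_j$ with $\chi_ju_j\in V_j$, and $\mathcal Lu_j=0$ in $D_j$.

## 3 Stability of the coarse problem

**Scattering corners.** A *corner* of an interior subdomain $j$ is a node $p$ that belongs both to a core triangle of $j$ and to a triangle on which $\chi_j\not\equiv1$. Its *neighbors* are the subdomains $k\ne j$ such that $\chi_k\not\equiv0$ near $p$.

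Near $p$, the function $|\nabla\chi_j|^2$ is a step function $q(\theta)$ of the polar angle. We say that the corner *scatters* if
$$
\hat q_1\ne0\quad\text{and}\quad|\hat q_n|\ne|\hat q_1|\ \text{ for all }n\ge2,\qquad\text{where }\ \hat q_n:=\int_0^{2\pi}q(\theta)e^{2\imath n\theta}\,d\theta. \tag{11}
$$
This condition does not involve $\omega$, $\mu$ or $\nu$. Since $\hat q_n=O(1/n)$, only finitely many $n$ need to be checked.

If $q$ equals a constant $c>0$ on a sector of opening $\vartheta\notin\{\pi,2\pi\}$ and vanishes elsewhere, then (11) holds, because
$$
|\hat q_n|=c\,|\sin n\vartheta|/n<c\,|\sin\vartheta|=|\hat q_1|,\qquad n\ge2. \tag{12}
$$

The next lemma is a version of the principle that corners scatter, due to Blåsten, Päivärinta and Sylvester [10]; see also [11]. Related conditions for contrasts with several sectors appear in [12], and blow-up methods for such questions in [13]. We include a proof of the version needed here.

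**Lemma 3.** *Let $B\subset\Omega$ be a disc centered at the origin, and let $q(\theta)$ be a real step function satisfying (11). Suppose that $w,\psi\in H^1(B)$ satisfy $\mathcal Lw=0$ and $\mathcal L\psi=\mu qw$, and that $\psi$ vanishes on a sector of $B$. Then $w=0$.*

*Proof.* We may assume that $w$ and $\psi$ are real. Suppose that $w\ne0$, and take $h$ and $m$ from (2). Set
$$
\psi_r(y):=r^{-m-2}\psi(ry),\qquad M(r):=\|\psi_r\|_{L^2(B_1)}.
$$
Then $\|\psi_r\|_{L^2(B_t)}=t^{m+3}M(tr)$, and
$$
-\nabla\cdot\big(\mu(ry)\nabla\psi_r\big)-r^2\omega^2\nu(ry)\psi_r=\mu(ry)\,q\,r^{-m}w(ry).
$$
As $r\to0$, the right-hand side tends locally uniformly to $\mu(0)qh$.

We first show that $M$ is bounded. Otherwise, choose $r_n\to0$ with $M(r_n)=\max_{r\ge r_n}M(r)\to\infty$. The functions $\psi_{r_n}/M(r_n)$ are bounded in $L^2(B_2)$, hence in $H^1(B_1)$ by Caccioppoli's inequality. A subsequence converges in $L^2(B_1)$ to a harmonic function of norm one that vanishes on a sector. This is impossible.

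Consequently, a subsequence of $\psi_r$ converges weakly in $H^1_{\rm loc}(\mathbb R^2)$ to a solution of $-\Delta\Psi=qh$ that vanishes on a sector. There is at most one such solution, since the difference of two is harmonic and vanishes on the sector. By scaling, $\Psi$ is therefore homogeneous: $\Psi=|y|^{m+2}F(\theta)$.

On the unit circle, $h=\alpha e^{\imath m\theta}+\bar\alpha e^{-\imath m\theta}$ with $\alpha\ne0$, and we take $\alpha$ real if $m=0$. The equation for $\Psi$ becomes $-F''-(m+2)^2F=qh$. Integrating against $e^{\imath(m+2)\theta}$ gives
$$
\alpha\,\hat q_{m+1}+\bar\alpha\,\hat q_1=0,
$$
which contradicts (11). ∎

**Unique continuation for the limit problem.** Consider the kernel
$$
N:=\{u\in U:\ a(v,u)=0\ \ \forall v\in U\}.
$$
We propagate zeros inward from the impedance boundary, a strategy used for finite elements in [14]. Here the passage from one subdomain to the next has a different mechanism. Galerkin orthogonality makes the overlap act as a scatterer of contrast $\mu|\nabla\chi_j|^2$ that is invisible to $u_j$, and Lemma 3 excludes this.

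**Proposition 4.** *Let $u=\sum_j\chi_ju_j\in N$.*

*(a) If $j$ is a boundary subdomain, then $u_j=0$.*

*(b) If $j$ has a scattering corner, and $u_k=0$ for every neighbor $k$ of this corner, then $u_j=0$.*

*Proof.* (a) The imaginary part of $a(u,u)=0$ shows that $u=0$ on $\partial\Omega$. On a core triangle with a boundary edge, $u=u_j$ solves the homogeneous equation with the homogeneous impedance condition. Its Cauchy data on this edge therefore vanish. Extending it by zero across the edge and using unique continuation, we obtain $u_j=0$ in $D_j$.

(b) For each $k$, define $\phi_k$ by
$$
a(v,\phi_k)=a(\chi_kv,u),\qquad\forall v\in H^1(\Omega).
$$
The right-hand side vanishes for $v\in\mathcal H(D_k)$, so $\phi_k=0$ outside $D_k$ by (7). Set $\kappa:=1-\chi_j$ and $\phi:=\sum_{k\ne j}\phi_k$. Then $a(v,\phi)=a(\kappa v,u)$ for all $v$, and $\phi$ vanishes on the core triangles of $j$.

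On a small disc $B$ centered at the corner, we have $u_j\in H^1(B)$, $\mathcal Lu_j=0$ and $u=(1-\kappa)u_j$. For $v\in H_0^1(B)$ it follows that $a(\kappa v,u_j)=a(\kappa^2v,u_j)=0$. Formula (5) then gives
$$
a(v,\phi)=-a(\kappa v,\kappa u_j)=-\tfrac12a(v,\kappa^2u_j)-\int_B\mu|\nabla\chi_j|^2\,v\,\bar u_j .
$$
Hence $\psi:=-\phi-\frac12\kappa^2u_j$ satisfies
$$
\mathcal L\psi=\mu|\nabla\chi_j|^2u_j\quad\text{in }B,
$$
and it vanishes on the sector of $B$ cut out by a core triangle. By Lemma 3, $u_j=0$ in $B$, and hence in $D_j$. ∎

Without any condition on the corners, part (a) still suffices for most frequencies.

**Proposition 5.** *For fixed $\mu$, $\nu$ and $\chi_j$, the set $\Sigma:=\{\omega>0:N\ne\{0\}\}$ has finitely many points in each bounded interval.*

*Proof.* We indicate the dependence on $\omega$, and allow $\omega=0$ in the definitions of $\mathcal H_\omega(D_j)$ and $V_j(\omega)$. Let $U_{\rm int}(\omega)\subset H_0^1(\Omega)$ be the sum of the $V_j(\omega)$ over the interior subdomains. This space is invariant under complex conjugation.

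By Proposition 4(a), if $\omega\in\Sigma$ then $a$ is degenerate on $U_{\rm int}(\omega)$. This cannot happen for small $\omega$, since $a$ is then coercive on $H_0^1(\Omega)$. To treat the other frequencies, we parametrize $U_{\rm int}(\omega)$ analytically.

Let $Gf$ be the solution of $-\nabla\cdot(\mu\nabla z)=f$ in $\Omega$, with $\mu\partial_{\mathbf n}z=\imath z$ on $\partial\Omega$. For an interior subdomain $j$, define on $H^1(\Omega)$
$$
S_j(\omega)v:=v-\omega^2G(\mathbf 1_{D_j}\nu v).
$$
This is a compact perturbation of the identity. For real $\omega$, an element of its kernel solves a homogeneous impedance problem with real coefficients, so it vanishes by unique continuation. Thus $S_j(\omega)^{-1}$ exists and is holomorphic near the real axis.

If $\varphi$ vanishes outside $D_j$, then $\int_\Omega\mu\nabla S_j(\omega)v\cdot\nabla\bar\varphi=a(v,\varphi)$. Hence $S_j(\omega)$ maps $\mathcal H_\omega(D_j)$ onto $\mathcal H_0(D_j)$. Moreover, by the definition of $S_j$,
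$$
\|S_j(\omega)^{\pm1}v-v\|_{H^1(\Omega)}\le C\|v\|_{L^2(D_j)}.
$$
Since $\chi_j$ is piecewise affine, $\chi_j+|\nabla\chi_j|$ has a positive lower bound on $D_j$. So (6) gives
$$
\|v\|_{L^2(D_j)}\le C\|\chi_jv\|_{H^1(\Omega)},\qquad v\in\mathcal H_\omega(D_j),\quad\omega\ge0.
$$
By these two bounds, the map $\chi_jv\mapsto\chi_jS_j(\omega)^{-1}v$ extends to a holomorphic family of bounded operators $V_j(0)\to H_0^1(\Omega)$. For $\omega>0$ it is an isomorphism onto $V_j(\omega)$.

Let $X$ be the product of the spaces $V_j(0)$ over the interior subdomains, and let $Z(\omega):X\to H_0^1(\Omega)$ be the sum of these maps. By Proposition 2, $Z(\omega)$ is an isomorphism onto $U_{\rm int}(\omega)$ for each $\omega>0$. The bilinear form
$$
(z,z')\mapsto\int_\Omega\big(\mu\nabla Z(\omega)z\cdot\nabla Z(\omega)z'-\omega^2\nu\,Z(\omega)z\;Z(\omega)z'\big)
$$
defines a holomorphic family of operators $X\to X'$. For $\omega>0$ it represents the restriction of $a$ to $U_{\rm int}(\omega)$, which is coercive up to a compact term. The family is therefore Fredholm on a connected complex neighborhood of $(0,\infty)$, and it is invertible for small $\omega>0$.

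A holomorphic Fredholm family on a connected open set that is invertible at one point is invertible outside a closed discrete subset [15, Th. C.8]. This proves the proposition. ∎

**Main result.** Proposition 4 leads to the following condition.

- **(C)** The interior subdomains can be ordered so that each has a scattering corner whose neighbors are all boundary subdomains or earlier interior subdomains.

**Theorem 6.** *Consider the two-dimensional problem of Section 1, with $\mu$ Lipschitz and an admissible decomposition.*

*(i) Assumption 1 holds for every $\omega>0$ outside the discrete set $\Sigma$.*

*(ii) If (C) is satisfied, Assumption 1 holds for every $\omega>0$.*

*At each such frequency, the two-level ORAS method of [1] is well defined for all sufficiently small $\tau$ and converges with rate $O(\sqrt\tau)$. The constants depend on the frequency, the coefficients and the decomposition.*

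*Proof.* In both cases $N=\{0\}$. In case (ii), this follows from Proposition 4 by induction along the ordering in (C). We claim that there are $\gamma,\tau_0>0$ such that
$$
\sup_{0\ne v\in U_\tau}\frac{|a(v,w)|}{\|v\|}\ge\gamma\|w\|,\qquad\forall w\in U_\tau,\quad\tau\le\tau_0. \tag{13}
$$
Otherwise there are $\tau_n\to0$ and $w_n\in U_{\tau_n}$ with $\|w_n\|=1$ for which the supremum tends to zero. By Lemma 1, every weak limit point of $(w_n)$ belongs to $N$. Hence $w_n\rightharpoonup0$, and $w_n\to0$ in $L^2(\Omega)$. Then
$$
\operatorname{Re}a(w_n,w_n)=1-2\omega^2\int_\Omega\nu|w_n|^2\longrightarrow1,
$$
a contradiction.

Since $U_\tau$ is finite dimensional, (13) also holds with the two arguments of $a$ exchanged. So (4) is well-posed and $\|u_\tau\|\le\gamma^{-1}C_a\|u\|$, where $C_a$ is the continuity constant of $a$. Assumption 1 follows with $\sigma=1+C_a/\gamma$, and the convergence rate follows from [1, Th. 1]. ∎

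The theorem places no restriction on the size of the subdomains or of the overlaps relative to the wavelength. The only properties of the $U_\tau$ used in its proof are Lemma 1 and their finite dimension. It therefore applies also to the continuous multiscale spaces of [3], with the oversampling domains in the role of $\widetilde\Omega_j$. Under the same hypotheses, these spaces are quasi-optimal once they are large enough, without the resolution condition of [3].

The proof does not cover three dimensions, bilinear partitions of unity, or discretized local problems. We do not know whether $\Sigma$ can be nonempty for an admissible decomposition.

## 4 Illustrations

**Checkerboards.** Divide a rectangle into a Cartesian array of cells with sides longer than $\delta$. Replace each interior grid line by the two parallel lines at distance $\delta/2$ from it. Cut each rectangle of the resulting grid along its southwest–northeast diagonal, and assign each node to the cell containing it. Let $\Omega_j$ be the cell enlarged by $\delta/2$ within $\Omega$. The Boolean partition of unity is then admissible, provided the closure of $\widetilde\Omega_j$ does not contain the whole core of another subdomain.

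Place the origin at the northeast corner of the core of an interior subdomain. Near this point,
$$
\chi_j=\min(1,\ 1-x_1/\delta,\ 1-x_2/\delta).
$$
Hence $q=\delta^{-2}$ on a sector of opening $3\pi/2$ and $q=0$ elsewhere, and the corner scatters by (12). Its neighbors lie to the east, north and northeast. Ordering the subdomains by diagonals, starting from the northeast, gives (C). Assumption 1 therefore holds at every frequency.

**Unstructured partitions.** On a generic mesh, condition (11) is automatic.

**Proposition 7.** *Fix the connectivity of the triangulation and the nodal values of the $\chi_j$. For almost every valid position of the interior nodes, every corner scatters.*

*Proof.* Let $p$ be a corner of $j$. Describe the adjacent nodes $p_1,\dots,p_s$, $s\ge3$, by their polar coordinates $(r_i,\theta_i)$ around $p$. The conditions that $r_i>0$ and that the angles between consecutive nodes lie in $(0,\pi)$ define a convex open set. On this set, the functions $|\hat q_1|^2$ and $|\hat q_1|^2-|\hat q_n|^2$, $n\ge2$, are real analytic. By Fubini's theorem, it suffices to show that none of them vanishes identically.

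Number the nodes so that $\chi_j(p_1)<1$. Give the angle $2\pi/3$ at $p$ to the two triangles containing $pp_1$, and let $r_1\to0$ with the other coordinates fixed. The gradient of the hat function of $p_1$ has modulus $1/(r_1\sin\frac{2\pi}3)$ on both triangles. The gradients of the hat functions of the other $p_i$ stay bounded near $p$.

Since $1-\chi_j$ is a combination of these hat functions near $p$, the function $r_1^2q$ tends to a positive multiple of the indicator of a sector of opening $4\pi/3$. By (12), each of the analytic functions above is positive for small $r_1$. ∎

For such meshes, (C) is purely combinatorial. It holds, for instance, if every interior subdomain is joined to a boundary subdomain by a chain in which each interior member has a corner whose only neighbor is the next member.

**A singular coarse problem.** The last two examples are one-dimensional, with $\mu=\nu=1$. We take for $\widetilde\Omega_j$ an interval slightly larger than $\Omega_j$. The first three spaces in (8) then coincide and have dimension at most two. Hence $U_\tau=\sum_j\chi_j\mathcal H(\Omega_j)$ for all small $\tau$.

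Let $u_i,v_i$ be solutions of $y''+\omega^2y=0$. Suppose that $u$ passes from $u_i$ to $u_{i+1}$ as $u_i+\eta_i(u_{i+1}-u_i)$, where $\eta_i$ rises from $0$ to $1$. The transition intervals have disjoint interiors, and $v$ is built from the $v_i$ in the same way. Set
$$
P_i(w,z):=\int(\eta_i')^2\,w\bar z,\qquad W(w,z):=w\bar z'-w'\bar z .
$$
The Wronskian $W$ of two solutions is constant.

If $u$ has compact support, integration by parts gives $a(u,v)=\sum_i\int\eta_i'\,W(u_{i+1}-u_i,v)$. Since $\int\eta_i'=1$ and $\int\eta_i\eta_i'=\frac12$, this becomes
$$
a(u,v)=\sum_i\Big[P_i(u_{i+1}-u_i,\,v_{i+1}-v_i)+\tfrac12W(u_{i+1}-u_i,\,v_{i+1}+v_i)\Big]. \tag{14}
$$

**Proposition 8.** *There are a decomposition of an interval into four subdomains, allowed by the framework of [1], and a frequency for which (4) is singular for all sufficiently small $\tau$.*

*Proof.* Take $\Omega=(-1,6)$, with
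$$
\Omega_1=(0,2),\quad\Omega_2=(1,3),\quad\Omega_3=(4,6),\quad\Omega_4=(-1,5).
$$
Let $\chi_1$ and $\chi_2$ be the hat functions with peaks at $1$ and $2$. Let $\chi_3$ rise linearly from $0$ to $1$ on $[4,5]$, and set $\chi_4:=1-\chi_1-\chi_2-\chi_3$.

Let $Y$ be the span of $\chi_j\cos\omega x$ and $\chi_j\sin\omega x$, $j=1,2$. The matrix of $a$ on $Y$ is real symmetric and continuous in $\omega$. It is positive definite for $\omega<\pi/3$, because $Y\subset H_0^1(0,3)$. For $u=\chi_1\cos\omega x+\chi_2\sin\omega x$, formula (14) gives $a(u,u)\le4-\omega$. Hence, for some $\omega\in[\pi/3,4]$, there is a nonzero $u\in Y$ that is $a$-orthogonal to $Y$.

The support of $u$ does not meet $\Omega_3$. If $v\in\mathcal H(\Omega_4)$, then $v$ solves the equation on $(0,3)$, so
$$
a(u,\chi_4v)=a(u,v)-a(u,\chi_1v+\chi_2v)=0.
$$
Thus $u$ belongs to the kernel of (4) for all small $\tau$. ∎

Here $\Omega_4$ covers the gap $(1,2)$ in the support of $\chi_4$, which is the situation excluded by (D2).

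**Size of the stability constant.** Even for a standard decomposition, $\sigma$ can be very large. The overlaps reflect a spurious wave, which they can trap in the middle of the domain. We scale lengths so that $\omega=1$.

**Proposition 9.** *Let $0<\delta<\pi$ and $H>\delta$, and define $\Lambda>1$ by*
$$
\Lambda-\Lambda^{-1}=\frac{4\delta^2\sin\delta}{\delta^4+\delta^2-\sin^2\delta}.
$$
*For every $J=2n+3$, $n\ge1$, there is a decomposition of an interval into $J$ cells with lengths in $[H,H+\pi)$, with overlaps of width $\delta$ on which the $\chi_j$ are linear, such that any constant $\sigma$ in Assumption 1 satisfies*
$$
1+\sigma\ge c\,\Lambda^{J/2}/J.
$$
*The constant $c>0$ depends only on $\delta$ and $H$.*

*Proof.* Number the subdomains $0,\dots,2n+2$, and let $x_i$ be the center of the overlap between $i$ and $i+1$. We take $u_0=u_{2n+2}=0$ and $u_1=\cos x$. For $1\le i\le2n$, we define $u_{i+1}$ by
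$$
P_i(u_{i+1}-u_i,z)=\tfrac12W(u_{i+1}+u_i,z)\quad\text{for every solution }z. \tag{15}
$$
In the basis $\cos(x-x_i)$, $\sin(x-x_i)$, the form $P_i$ is diagonal with entries $c_\pm=(\delta\pm\sin\delta)/(2\delta^2)$. So (15) maps the Cauchy data of $u_i$ at $x_i$ to those of $u_{i+1}$ by the matrix
$$
\frac1{c_+c_-+\frac14}\begin{pmatrix}c_+c_--\frac14&-c_-\\ c_+&c_+c_--\frac14\end{pmatrix}.
$$
Its determinant is one, and its singular values differ by $(c_+-c_-)/(c_+c_-+\frac14)$. They are therefore $\Lambda$ and $\Lambda^{-1}$.

The Cauchy data of a real solution rotate at unit speed with constant length, which we call the amplitude. Start from $x_0=H$. Choose successively $x_i\in[x_{i-1}+H,\,x_{i-1}+H+\pi)$ so that the data of $u_i$ at $x_i$ form a right singular vector, associated with $\Lambda$ if $i\le n$ and with $\Lambda^{-1}$ if $n<i\le2n$. Finally, set $x_{2n+1}=x_{2n}+H$ and $\Omega=(0,x_{2n+1}+H)$.

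Then $u_1$ and $u_{2n+1}$ have amplitude one, while $u_{n+1}$ has amplitude $\Lambda^n$. In particular, $\|u\|\ge\sqrt{H-\delta}\,\Lambda^n$.

Let $v\in U_\tau$. By (15), the $i$-th term of (14) equals $W(u_{i+1},v_{i+1})-W(u_i,v_i)$ for $1\le i\le2n$. After telescoping, $u_1$ and $u_{2n+1}$ are the only nonzero $u_i$ left in (14). Each $v_i$ has amplitude at most $\|v\|/\sqrt{H-\delta}$. Hence $|a(u,v)|\le C\|v\|$, with $C$ independent of $n$.

Extend $a(u,\cdot)$ from $U_\tau$ to an antilinear form on $H^1(\Omega)$ with the same norm. Let $w$ solve the model problem with this right-hand side. The Green function $\frac\imath2e^{\imath|x-y|}$ gives $\|w\|\le C(1+|\Omega|)\le C'J$. For small $\tau$, the Galerkin approximation of $w$ is $u$. Assumption 1 then implies $\|u\|\le(1+\sigma)\|w\|$, which is the claim. ∎

For thin overlaps, $\Lambda\sim3/\delta$. After rescaling $\Omega$ to unit length, the frequency is comparable to $J$. So no bound on $\sigma$ that is polynomial in $\omega$ and $J$ can hold in the generality of [1], even in a homogeneous medium. This lower bound concerns the constant in Assumption 1 and does not imply that the iteration diverges.
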